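# The ReLU Complexity of Time-to-First-Spike Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a ReLU network must be to reproduce an excitatory time-to-first-spike network. For polynomially bounded integer weights, we show that spiking is worth exactly one layer. A spiking network with $L$ layers is matched on any finite set, and to any mean-square accuracy, by a polynomial-size ReLU network with $L+1$ hidden layers. With $L$ hidden layers, exponential size can be necessary even to improve appreciably on a constant predictor. Conversely, spiking networks approximate ReLU networks of the same depth with one extra neuron per layer. Without the bound on the weights, the gap is much larger. Computing a single spiking neuron with $d$ inputs can require depth $\Omega(d/\log d)$ at polynomial size, and size $2^{\Omega(d)}$ in input-convex networks of any depth. Finally, one spiking layer represents every continuous piecewise linear function exactly on compact sets.

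## 1 Introduction

Spiking neural networks (SNNs) compute with the times of discrete events. Under time-to-first-spike (TTFS) coding, each neuron fires once, when its potential reaches a threshold. With excitatory synapses and linear responses, the resulting maps are continuous and piecewise linear (CPWL), like those of ReLU networks. Any representational advantage of spiking must therefore lie in size or depth.

Singh, Montúfar and Kutyniok [1] describe the polyhedral geometry of these maps and count their causal regions. Their motivation is the scarcity of results separating TTFS networks from conventional artificial neural networks (ANNs). Region counts alone leave this question open. A spiking neuron with $d$ inputs has $2^d-1$ regions, but a layer of $d$ ReLUs can have $2^d$.

We compare the two models directly, by proving simulations in both directions and lower bounds on their cost. The weights of the competing networks are real numbers of unrestricted magnitude.

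**Contributions.**

1. We determine the depth that ReLU networks need to simulate SNNs with small integer weights. Replacing each spiking neuron by a two-layer subnetwork would double the depth. We show that $L+1$ hidden layers of polynomial width suffice for all $L$ spiking layers together (Theorem 6.2).

2. The extra layer is necessary at every depth. Some polynomial-size SNNs of depth $L$ cannot be approximated by ReLU networks with $L$ hidden layers, or by SNNs of depth $L-1$, unless these have exponential size (Theorem 6.3). In the other direction, SNNs need no extra layer (Theorem 6.1).

3. For a single neuron whose weights have distinct subset sums, input-convex networks of any depth need $\Omega((4/3)^{d/2})$ units (Theorem 4.1). For general ReLU networks, there are neurons that need depth $\Omega(d/\log d)$ at polynomial size, and almost every neuron needs $\Omega(d^2/\log d)$ parameters at any depth (Theorem 4.2).

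4. One spiking layer with unit weights represents every CPWL function exactly on a compact set (Theorem 5.1). ReLU networks need two hidden layers for this.

**Outline.** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 treat single neurons, shallow networks and deep networks. Section 7 lists open problems.

## 2 Related work

**Polyhedral geometry and complexity of ANNs.** One hidden ReLU layer cannot represent all CPWL functions [8]. Following the subdivision method of Bakaev et al. [9], Brunck et al. [10] proved that two can.

Safran [11] established an exponential $L_2$ hierarchy between adjacent ReLU depths. He places small copies of a hard function so that a hyperplane meets few of them, which removes one competing layer at a time. Theorem 6.3 uses this principle and a similar design, realized with excitatory neurons, small integer weights and one layer fewer.

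Krishnan and Mossel [12] bound the depth of ReLU networks through the dimension over $\mathbb Q$ of their values on Boolean inputs. Theorem 4.2 combines this idea with the counting measures of Shoup and Smolensky [13].

For input-convex networks [14], Hertrich and Loho [15] derive lower bounds from extension complexity. Hertrich and Stargalla [16] obtain exponential bounds for combinatorial optimization problems through tropical circuits. The polytope in Theorem 4.1 has only linearly many facets, and our bound is exponential in that number.

**Expressivity of SNNs.** Maass [2] proved polynomial advantages of spiking neurons on specific tasks. ReLU networks can be emulated by TTFS networks with weights of both signs [3, 4]. For positive weights, Neuman, Dold and Petersen [5] prove universal approximation and emulate shallow ReLU networks. Causal regions are counted in [1, 6], and we borrow from these works the device of conditioning on the spike order. We know of no earlier superpolynomial lower bound for simulating excitatory TTFS networks by ReLU networks of the same, arbitrary, depth.

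## 3 TTFS SNN model

Write $\sigma(s)=\max\{0,s\}$ and $[d]=\{1,\dots,d\}$.

**Definition 3.1.** A *TTFS neuron* $v$ has weights $w_1,\dots,w_d\ge0$, not all zero, and a threshold $\theta>0$. Given input spike times $t\in\mathbb R^d$, its potential is
$$P_v(s)=\sum_i w_i\,\sigma(s-t_i).$$
Its *firing time* $t_v$ is the unique solution of $P_v(s)=\theta$.

An *SNN of depth $L$* consists of an affine encoder producing the spike times of layer $0$, then $L$ layers of TTFS neurons, and an affine decoder. There are no delays and no affine maps between layers. The *width* is the largest layer size, including layer $0$. The network has *weight budget $K$* if its weights are integers and those entering each neuron sum to at most $K$.

A ReLU network with $L$ hidden layers alternates $L+1$ affine maps with coordinatewise applications of $\sigma$. All networks have one output.

Note that $P_v(s)-\theta$ has the same sign as $s-t_v$. Put $W_S=\sum_{i\in S}w_i$. By [1, Proposition 4.1] (see also [3]),
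$$t_v=\min_{S:\,W_S>0}t^S,\qquad t^S=\frac{\theta+\sum_{i\in S}w_it_i}{W_S}, \tag{1}$$
and the minimum is attained at the causal set $\{i:t_i<t_v\}$. If all weights are positive, then $t_v=t^S$ on the closed causal region
$$R_S=\{t:\ t_i\le t^S\text{ for } i\in S,\ \ t_j\ge t^S\text{ for } j\notin S\},$$
which has nonempty interior for every $S\neq\emptyset$.

Our constructions use the fact that sufficiently early spikes act linearly.

**Lemma 3.1.** *Let $a_1,\dots,a_m$ be bounded functions, let $w_1,\dots,w_m>0$, and let $\emptyset\ne I\subseteq[m]$. Let $\tau$ be the unique solution of*
$$\sum_{i\in I}w_i(\tau-a_i)+\sum_{j\notin I}w_j\,\sigma(\tau-a_j)=0. \tag{2}$$
*For every sufficiently large constant $T$, the neuron with these weights, threshold $TW_I$, and input times $a_i$ for $i\in I$ and $a_j+T$ for $j\notin I$ fires at time $\tau+T$.*

*Proof.* The left side of (2) is strictly increasing in $\tau$, and its zero lies between $\min_i a_i$ and $\max_i a_i$. Thus $\tau+T\ge a_i$ for large $T$. By (2), the potential at time $\tau+T$ is then $TW_I$. ∎

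We call the inputs in $I$ *linear* and the others *rectified*.

## 4 ReLU complexity of a TTFS neuron

In this section, $v$ is one neuron with $d\ge2$ positive weights.

### 4.1 Input-convex networks

Since $-t_v$ is convex, its natural counterpart among ANNs is the following model.

**Definition 4.1.** An *input-convex network* with $N$ units is a sequence $g_1,\dots,g_N$ with output $g_N$. Each $g_k$ is the maximum of two *branches* of the form
$$A(t)+\sum_{j<k}a_jg_j(t),\qquad A\text{ affine},\quad a_j\ge0.$$

A ReLU is a unit with one branch equal to zero, and a linear readout is a unit with two equal branches. The depth is unrestricted.

**Theorem 4.1.** *Suppose the sums $W_S$ are pairwise distinct. Every input-convex network computing $-t_v$ has*
$$N\ \ge\ \frac{2^{d-1}-1}{3^{d/2}}$$
*units.*

The hypothesis holds for $w_i=2^{i-1}$ and for almost every weight vector. The proof follows the constant terms of the affine pieces. The causal geometry allows each unit at most one frequent constant term, whereas the output has a different one on every region.

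*Proof.* **Step 1: contributing units are affine on causal regions.** For each nonempty $S$, fix an interior point $x_S$ of $R_S$. In each unit, select a branch attaining the maximum at $x_S$. Define affine functions $\ell_{k,S}$ recursively by taking the selected branch of $g_k$ and replacing each $g_j$ by $\ell_{j,S}$. If $a_j$ are the coefficients of this branch, induction gives
$$g_k-\ell_{k,S}\ \ge\ \sum_{j<k}a_j\,(g_j-\ell_{j,S})\ \ge\ 0, \tag{3}$$
with equality at $x_S$. Thus $\ell_{N,S}$ is an affine minorant of $-t_v$ touching it at $x_S$, and so $\ell_{N,S}=-t^S$.

Say that $S$ *uses* unit $N$, and recursively that it uses every unit with a positive coefficient in the selected branch of a used unit. By (3) and downward induction, $g_k=\ell_{k,S}$ on all of $R_S$ whenever $S$ uses $k$.

**Step 2: a formula for the constant term.** Suppose $S$ uses $k$, and write $\ell_{k,S}(t)=c_{k,S}+\langle p,t\rangle$. Since $g_k$ is convex and Lipschitz, the limit
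$$g_k^\infty(z)=\lim_{r\to\infty}g_k(x+rz)/r$$
exists and does not depend on $x$.

The region $R_S$ contains the points $q_i=-(\theta/w_i)e_i$ for $i\in S$. It also contains rays in the directions $\mathbf 1$ and $e_j$ for $j\notin S$. Consequently,
$$p_i=\frac{w_i}{\theta}\bigl(c_{k,S}-g_k(q_i)\bigr)\quad(i\in S),\qquad p_j=g_k^\infty(e_j)\quad(j\notin S),\qquad \sum_{i=1}^d p_i=g_k^\infty(\mathbf 1).$$
Substituting the first two relations into the third yields
$$c_{k,S}\,W_S=\alpha_k+\langle\beta_k,\mathbf 1_S\rangle, \tag{4}$$
where $\alpha_k\in\mathbb R$ and $\beta_k\in\mathbb R^d$ do not depend on $S$.

**Step 3: at most one constant term is frequent.** Let $\mathcal A_k(c)$ be the family of sets $S$ that use $k$ and have $c_{k,S}=c$. We use a unique-decodability argument of a kind familiar from the study of subset sums [17]. For $c\ne c'$, we claim that $(S,T)\mapsto\mathbf 1_S+\mathbf 1_T$ is injective on $\mathcal A_k(c)\times\mathcal A_k(c')$.

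If $(S,T)$ and $(S',T')$ have the same image, put $z=\mathbf 1_S-\mathbf 1_{S'}=\mathbf 1_{T'}-\mathbf 1_T$. By (4),
$$\langle\beta_k-cw,z\rangle=0=\langle\beta_k-c'w,z\rangle .$$
Hence $\langle w,z\rangle=0$, so $W_S=W_{S'}$. This forces $S=S'$ and $T=T'$.

The image lies in $\{0,1,2\}^d$, so $|\mathcal A_k(c)|\,|\mathcal A_k(c')|\le3^d$. We can therefore choose $c_k^*$ such that
$$|\mathcal A_k(c)|\le3^{d/2}\qquad\text{for all } c\ne c_k^*. \tag{5}$$

**Step 4: counting.** The numbers $c_{N,S}=-\theta/W_S$ are distinct, so at least $2^d-2$ sets $S$ have $c_{N,S}\ne c_N^*$. For such a set, let $k$ be the first used unit with $c_{k,S}\ne c_k^*$.

Every unit $j$ with a positive coefficient in the selected branch of $k$ is used and precedes $k$, so $c_{j,S}=c_j^*$. Thus $c_{k,S}$ is determined by $k$ and the selected branch. By (5), each of these $2N$ possibilities accounts for at most $3^{d/2}$ sets. Therefore $2^d-2\le2N\cdot3^{d/2}$. ∎

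**Corollary 4.1.** *There is a polytope with at most $2d+1$ facets whose support function requires input-convex networks of size $2^{\Omega(d)}$.*

*Proof.* Take $w_i=2^{i-1}$, $\theta=1$, and
$$Q=\Bigl\{(p,\beta):\ \textstyle\sum_ip_i=-1,\ \ w_i\beta\le p_i\le0,\ \ \beta\ge-1\Bigr\}.$$
By [1, Theorem 4.1], the upper vertices of $Q$ are the coefficient vectors of the functions $-t^S$. So its support function at $(t,1)$ equals $-t_v(t)$. ∎

This is optimal up to the constant in the exponent, since a polytope with $m$ facets has at most $2^m$ vertices.

### 4.2 General ReLU networks

**Theorem 4.2.**

*(i) Let $w_i=2^{i-1}$ and $\theta=1$. If a ReLU network with $L$ hidden layers and $N$ hidden neurons agrees with $t_v$ on $\{0,1\}^d$, then*
$$\Bigl(1+\frac NL\Bigr)^L\ \ge\ \frac{2^d}{2d^2(d+1)}.$$
*In particular, polynomial size requires $L=\Omega(d/\log d)$.*

*(ii) Let $w_1,\dots,w_d$ be algebraically independent over $\mathbb Q$, as is true almost everywhere. A ReLU network of any depth computing $t_v$ has at least $\lfloor d^2/4\rfloor/\log_2(\lfloor d/2\rfloor+1)$ nonzero parameters.*

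*Proof.* Consider the paths that lead from an input or a bias to the output. For such a path $\pi$, let $a_\pi$ be the product of its parameters. Fixing the activation pattern at $t$ and expanding gives
$$g(t)=\sum_\pi\chi_\pi(t)\,a_\pi,\qquad \chi_\pi(t)\in\{0,1,t_1,\dots,t_d\}. \tag{6}$$
If $t_i=0$ on $S$ and $t_j\ge\theta/\min_iw_i$ off $S$, then $t_v=\theta/W_S$.

(i) The number of paths satisfies $P\le(d+1)\prod_\ell(1+N_\ell)\le(d+1)(1+N/L)^L$, where $N_\ell$ are the layer sizes. On Boolean inputs, the neuron takes every value $1/k$ with $1\le k<2^d$.

Let $M$ be the number of primes below $2^d$. Chebyshev's estimate gives $M\ge2^d/(2d)$. The reciprocals of these primes have $2^M$ distinct subset sums, because the reduced denominator identifies the subset. By (6), each sum is a combination of the $a_\pi$ with coefficients in $\{0,\dots,M\}$. Hence $2^M\le(M+1)^P\le2^{dP}$, and $P\ge2^d/(2d^2)$.

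(ii) Split $[d]$ into sets $A$ and $B$ of sizes $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$. Consider the $2^{ab}$ numbers
$$\prod_{i\in A}\frac{\theta}{w_i+W_{S_i}},\qquad S_i\subseteq B .$$
For fixed $i$, the fractions $1/(w_i+W_S)$ have distinct poles in $w_i$, so they are linearly independent over $\mathbb Q(w_j:j\in B)$. The factors involve separate variables $w_i$, so the products are linearly independent over $\mathbb Q$.

Each factor is a value of the network at an integer input. By (6), it is a multilinear integer polynomial in the $m$ nonzero parameters. All the products therefore lie in the rational span of $(a+1)^m$ monomials. Thus $(a+1)^m\ge2^{ab}$. ∎

### 4.3 Interpretation

A neuron with weight budget $K$ has an input-convex network with $O(dK)$ units. Indeed, let $M_{i,k}$ be the maximum of $-\sum_{j\in S}w_jt_j$ over $S\subseteq[i]$ with $W_S=k$. Omitting infeasible states, the knapsack recursion gives
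$$M_{i,k}=\max\{M_{i-1,k},\ M_{i-1,k-w_i}-w_it_i\},\qquad -t_v=\max_{k\ge1}\frac{M_{d,k}-\theta}{k}.$$
Unit weights thus cost $O(d^2)$ units, while generic weights cost $2^{\Theta(d)}$. Yet the two neurons have the same number of regions and combinatorially isomorphic causal complexes [1, Theorem 4.3]. The cost comes from the division by $W_S$, which region counts do not detect.

## 5 Exact representation by shallow SNNs

**Theorem 5.1.** *Every CPWL function on $\mathbb R^d$ agrees, on any given compact set, with an SNN of depth one whose nonzero weights all equal $1$.*

*Proof.* By Wang and Sun [7], every CPWL function on $\mathbb R^d$ is a linear combination of minima of at most $d+1$ affine functions. So it suffices to represent $\min\{a_1,\dots,a_m\}$ with affine $a_i$.

For $\emptyset\ne I\subseteq[m]$, let $\tau_I$ solve (2) with unit weights. We claim that
$$\min_i a_i=\sum_{\emptyset\ne I\subseteq[m]}(-1)^{|I|+1}\,\tau_I . \tag{7}$$
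Fix an input and let $a_k$ be minimal there. Then $\tau_{\{k\}}=a_k$. For nonempty $I$ with $k\notin I$, we have $\tau_I\ge a_k$, and hence $\sigma(\tau_I-a_k)=\tau_I-a_k$. So $\tau_I$ also solves the equation for $I\cup\{k\}$. These terms cancel in pairs, which proves (7).

By Lemma 3.1, each $\tau_I$ is, up to a constant, the firing time of a neuron fed by the encoder. The decoder forms the sum. ∎

Geometrically, (7) is inclusion–exclusion for the cubical subdivision of the simplex in [1, Theorem 4.3], applied in the manner of [9].

## 6 ReLU complexity of deep SNNs

### 6.1 From ReLU networks to SNNs

**Theorem 6.1.** *On a compact set, every ReLU network with $L$ hidden layers and width $n$ is a uniform limit of SNNs of depth $L$ and width at most $n+1$, with strictly positive weights.*

*Proof.* Represent a vector $z$ of preactivations by a reference spike $r$ and spikes $q_j=r-\beta z_j$, where $\beta>0$ is a constant. The encoder does this for the first hidden layer, with $r=0$ and $\beta=1$.

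Consider a neuron with weight $1$ on $r$, weights $\kappa c_j>0$ on the $q_j$, and threshold $\kappa\beta\vartheta$. It fires at $r+\kappa\beta s$, where
$$\sigma(s)+\sum_jc_j\,\sigma(z_j+\kappa s)=\vartheta .$$
If $\vartheta>\sum_jc_j\sigma(z_j)$, then $0<s\le\vartheta$, and so $s=\vartheta-\sum_jc_j\sigma(z_j)+O(\kappa)$ uniformly.

Let the next preactivations be $z_k'=b_k+\sum_ja_{kj}\sigma(z_j)$. Choose $C>\max|a_{kj}|$. Produce $r'$ with $(c_j,\vartheta)=(C,\Theta)$, and $q_k'$ with $(c_j,\vartheta)=(C+a_{kj},\Theta-b_k)$. Here $\Theta$ is large enough for the condition above to hold on a neighborhood of the range of $z$. Then
$$\frac{r'-q_k'}{\kappa\beta}=z_k'+O(\kappa).$$
This is the same representation at scale $\kappa\beta$. After $L$ layers, the decoder reads off the output with error $O(\kappa)$. Now let $\kappa\to0$. ∎

### 6.2 Upper bounds

**Theorem 6.2.** *Let $\Phi$ be an SNN of depth $L$, width $n$ and weight budget $K$, and let $\Omega$ be compact. There are uniformly bounded ReLU networks $g_\delta$, $0<\delta<1$, with $L+1$ hidden layers of width $O(n^6K^2)$, such that for each $x\in\Omega$,*
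$$g_\delta(x)=\Phi(x)\quad\text{for all sufficiently small }\delta.$$
*In particular, $\Phi$ is matched exactly on any finite set, and $g_\delta\to\Phi$ in $L_2(\mu)$ for every probability measure $\mu$ on $\Omega$.*

**Idea of the construction.** Computing the firing times of a layer and then comparing them takes two ReLU layers. We do both at once. For each neuron, we try every candidate for the last spike preceding it, and make all comparisons under that hypothesis. The same ReLU layer tests the hypothesis. The next layer discards the false hypotheses while already processing the following spiking layer.

Order the neurons of each layer by firing time, breaking ties by index, and denote this order by $\preceq$. The *record* of a neuron $u$ consists of
$$t_u,\qquad \mathbb 1[u'\preceq u],\qquad \sigma(t_u-t_{u'}),$$
where $u'$ ranges over its layer. For $v$ in the next layer, the quantities
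$$E(v,u)=P_v(t_u)-\theta_v,\qquad W(v,u)=\sum_{u'\preceq u}w_{vu'}$$
are affine functions of the record of $u$. In this subsection we set $1/0=0$, and define
$$J(v,u)=\sigma\bigl(E(v,u)\bigr)\left(\frac1{W(v,u)-w_{vu}}-\frac1{W(v,u)}\right).$$

**Lemma 6.1.** *Suppose $t_u\le s$, and $s\le t_{u'}$ for all $u'\succ u$. Then*
$$\sigma(s-t_v)=\frac{\sigma\bigl(E(v,u)+W(v,u)(s-t_u)\bigr)}{W(v,u)}+\sum_{u'\preceq u}J(v,u'). \tag{8}$$
*Moreover,*
$$t_v=\frac{\theta_v+\sum_uw_{vu}t_u}{\sum_uw_{vu}}-\sum_uJ(v,u). \tag{9}$$

*Proof.* List the neurons up to $u$ as $u_1\prec\dots\prec u_m=u$. Put $s_i=t_{u_i}$, $s_{m+1}=s$, $W_i=W(v,u_i)$, $W_0=0$, and $e_i=\sigma(P_v(s_i)-\theta_v)$. On $[s_i,s_{i+1}]$ the potential has slope $W_i$, so
$$\sigma(s_{i+1}-t_v)-\sigma(s_i-t_v)=\frac{e_{i+1}-e_i}{W_i}.$$
If $W_i=0$, the potential is still zero and both sides vanish. Since $s_1<t_v$, summation by parts gives
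$$\sigma(s-t_v)=\frac{e_{m+1}}{W_m}+\sum_{i=1}^me_i\Bigl(\frac1{W_{i-1}}-\frac1{W_i}\Bigr),$$
which is (8). Taking $u$ to be the last neuron and $s$ large gives (9). ∎

*Proof of Theorem 6.2.* **Step 1: provisional records.** Let $v$ be a neuron and let $u$ lie in the preceding layer. For $v'$ in the layer of $v$, put
$$s=t_u-\frac{E(v,u)}{W(v,u)},\qquad y_{v'}=E(v',u)+W(v',u)(s-t_u).$$
The *provisional record* $\rho_u(v)$ has the following entries:

- the time $s$;
- the order bits $\mathbb 1[y_{v'}\ge0]$ for $v'\le v$, and $\mathbb 1[y_{v'}>0]$ for $v'>v$;
- the gaps $\sigma(y_{v'})/W(v',u)+\sum_{u'}\mathbb 1[u'\preceq u]\,J(v',u')$.

Its *guard* is
$$G_u(v)=\sum_{u'}\Bigl(\mathbb 1[u'\preceq u]\,\mathbb 1[E(v,u')\ge0]+\mathbb 1[u'\succ u]\,\mathbb 1[E(v,u')<0]\Bigr).$$

The guard is an integer in $[0,n]$. It vanishes for exactly one $u$, namely the last neuron that fires strictly before $v$. For this $u$ we have $s=t_v$ and $y_{v'}=P_{v'}(t_v)-\theta_{v'}$. By (8), $\rho_u(v)$ is then the true record of $v$. For every $u$, all entries are bounded on $\Omega$, and the order bits lie in $\{0,1\}$.

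**Step 2: simple terms.** A *simple term* is a constant multiple of
$$\mathbb 1[m_1=k_1,\ m_2=k_2]\cdot\varphi(y).$$
Here $\varphi$ is $\sigma$ or $\mathbb 1[\,\cdot>0]$, and $y$ is affine in the true records of two neurons $u,u'$ of one layer. Each $m_i$ is an order bit or a quantity $W(\cdot,\cdot)$ read from these records, and $k_i\in\{0,\dots,K\}$. Either condition may be omitted. The identities $y=\sigma(y)-\sigma(-y)$ and $\mathbb 1[y\ge0]=\sigma(1)-\mathbb 1[-y>0]$ also cover affine functions and weak inequalities.

Once the integers $W(v,u)$ and $W(v',u)$ are fixed, $s$ and $y_{v'}$ are affine in the record of $u$. Hence $s$, each order bit, and each $\sigma(y_{v'})/W(v',u)$ is a sum of $O(K^2)$ simple terms. Fixing $W(v',u')$ shows that $\mathbb 1[u'\preceq u]\,J(v',u')$ is a sum of $O(K)$ simple terms. Each guard is a sum of $O(n)$.

Altogether, the provisional records and guards of a layer are sums of $O(n^4K^2)$ simple terms in the records of the preceding layer.

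**Step 3: one ReLU layer evaluates a simple term.** Suppose the provisional records and guards of $u$ and $u'$ are given, in place of their true records. A simple term is then a constant multiple of
$$\sum_{p,p'}\mathbb 1\bigl[G_p(u)=0,\ G_{p'}(u')=0,\ m_1=k_1,\ m_2=k_2\bigr]\,\varphi(y),$$
where $m_1,m_2,y$ are now read from $\rho_p(u)$ and $\rho_{p'}(u')$.

The four conditions say that certain integers of absolute value at most $n+K$ vanish. As for exact threshold gates [18], use these integers as digits in base $2(n+K)+1$. This gives a single condition $m=0$, where $m$ is integer-valued and affine in the given data.

Choose $B$ with $|y|+1\le B$ on $\Omega$ for all the finitely many $y$ that occur, and put
$$H(z)=\sigma(z)-2\sigma(z-B)+\sigma(z-2B).$$
This function equals $\sigma$ on $(-\infty,B]$ and vanishes on $[2B,\infty)$. Hence
$$\mathbb 1[m=0]\,\sigma(y)=H(y+3Bm), \tag{10}$$
$$\mathbb 1[m=0]\,\mathbb 1[y>0]=\frac{H(y+3Bm)-H(y-\delta+3Bm)}{\delta}\qquad\text{if } y\notin(0,\delta). \tag{11}$$
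So a simple term costs $O(n^2)$ ReLUs in one layer.

**Step 4: assembling the network.** The first hidden layer computes the true records of layer $0$, using (10) and (11) with $m=0$. We regard each as a single provisional record with guard zero. By Steps 2 and 3, hidden layer $\ell+1$ provides the provisional records and guards of spiking layer $\ell$, for $\ell\le L-1$. By (9), the firing times in layer $L$ are sums of simple terms with $\varphi=\sigma$. Hidden layer $L+1$ evaluates them, and the output applies the decoder.

Fix $x\in\Omega$. If $\delta$ is smaller than every nonzero $|y|$ in the exact computation at $x$, then all uses of (11) are valid, layer by layer, and $g_\delta(x)=\Phi(x)$. Finally, $0\le H\le B$ everywhere, and the last hidden layer uses only (10). So $g_\delta$ is bounded independently of $\delta$, and dominated convergence gives the last claim. ∎

**Remark 6.1 (Real weights and delays).** Suppose the nonzero weights are real numbers in $[1/C,C]$ and the thresholds are at most $C$. Round each weight up to a multiple of $\varepsilon/(LC^3)$, where $\varepsilon\le1$. This multiplies each potential by at most $1+\varepsilon/(LC^2)$, and so moves each firing time by at most $\varepsilon/L$ for fixed inputs. By (1), layers are $1$-Lipschitz in the maximum norm, so the final spike times move by at most $\varepsilon$. After rescaling, Theorem 6.2 applies with $K=O(nLC^4/\varepsilon)$.

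A network with synaptic delays can be unfolded into trees, and the delays moved into the encoder. The width becomes at most $n^{L+1}$, so the simulation remains polynomial for fixed $L$.

### 6.3 Lower bounds

**Theorem 6.3.** *Let $d,L\ge1$. There are an SNN $\Phi$ of depth $L$, width $O(d^2L)$ and weight budget $O(d^3L^2)$, and a finitely supported distribution $\mu$ on $\mathbb R^{dL+1}$, with the following properties. Under $\mu$, the output of $\Phi$ is uniform on $\{0,1\}$. Every ReLU network $g$ with $L$ hidden layers and $N$ hidden neurons satisfies*
$$\mathbb E_\mu(g-\Phi)^2\ \ge\ \tfrac14\bigl(1-2^{1-d}N\bigr).$$
*The same holds for every SNN $g$ of depth $L-1$ and width $m$, with $N=Lm^4$.*

The constant predictor $1/2$ has error $1/4$.

**Idea of the construction.** A label is hidden by $L$ successive random translations. Following Safran's principle [11], we arrange that a hyperplane rarely cuts a translated copy, so each translation uses up one competing layer. The SNN gains a layer because its first layer both undoes a translation and applies a further nonlinearity to the result.

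**The distribution.** Put $n_\ell=1+d(L-\ell)$ and choose a prime $p\in[2n_0,4n_0]$. For $0\le j<p$, $1\le k<p$ and $i\in[n_0]$, set
$$s_{j,i}=jp+(j^i\bmod p),\qquad \gamma_{k,i}=s_{k,i}-s_{k-1,i}\ge1,\qquad \Gamma_i=\sum_k\gamma_{k,i}<p^2 .$$
For $n\le n_0$, any $n+1$ of the vectors $s_j=(s_{j,1},\dots,s_{j,n})$ are affinely independent, because the corresponding determinant is a nonzero Vandermonde determinant modulo $p$.

Stage $\ell\in[L]$ maps $y^{\ell-1}=(x,z)\in\mathbb R^{n_\ell}\times\mathbb R^d$ to $y^\ell\in\mathbb R^{n_\ell}$ by
$$Z_i\,y_i^\ell=x_i-\sum_{a=1}^d\sum_{k=1}^{p-1}\gamma_{k,i}\,|z_a-k\Delta_\ell|+A_i(z). \tag{12}$$
For $\ell=1$, take $Z_i=1+d\Gamma_i$ and $A_i=0$. For $\ell\ge2$, take
$$Z_i=1+4d\Gamma_i,\qquad A_i(z)=\sum_{a,k}\gamma_{k,i}(3z_a+k\Delta_\ell).$$

We define the distribution and the scales $\Delta_\ell$ backwards. Let $y^L$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Suppose $y^\ell$ has been defined and $\|y^\ell\|_\infty\le B_\ell$. Choose $\Delta_\ell\ge4B_\ell$ large enough for Lemma 6.2 below. Independently of $y^\ell$, draw $z^\ell\in\mathbb R^d$ with coordinates
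$$z_a^\ell=\Delta_\ell\bigl(j_a+\tfrac14+2^{-d-1}r_a\bigr),$$
where all $j_a\in\{0,\dots,p-1\}$ and $r_a\in\{0,\dots,2^d-1\}$ are independent and uniform. Solving (12) for $x$ defines
$$y^{\ell-1}=X_\ell(y^\ell,z^\ell).$$
For fixed $z$, the map $X_\ell(\cdot,z)$ is affine. Let $\mu$ be the law of $y^0$.

**Lemma 6.2.** *If $\Delta_\ell$ is large enough, the following holds for every affine function $\alpha$. With probability at least $1-2^{1-d}$, the function $y\mapsto\alpha(X_\ell(y,z^\ell))$ has constant sign on $\{\|y\|_\infty\le B_\ell\}$.*

*Proof.* Write $n=n_\ell$, and let $\xi$ be the coefficient vector of $x$ in $\alpha$. If $\xi=0$, the function is constant. Otherwise normalize to $\|\xi\|_\infty=1$. By (12),
$$\alpha(X_\ell(y,z))=\sum_i\xi_iZ_iy_i+\sum_a\psi_a(z_a).$$
On $(j\Delta_\ell,(j+1)\Delta_\ell)$, the function $\psi_a$ is affine with slope $2\langle\xi,s_j\rangle+b_a$, where $b_a$ does not depend on $j$. The first sum is at most $M=nB_\ell\max_iZ_i$ in absolute value.

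By affine independence, the map from $(\xi,b_a)$ to any $n+1$ of these slopes is invertible. There are finitely many such maps. So there is $\eta>0$, depending only on $n$ and $p$, such that at most $n\le p/2$ of the $p$ slopes have absolute value below $\eta$.

With probability at least $1-2^{-d}$, some $j_a$ therefore selects a slope of absolute value at least $\eta$. Condition on $j_1,\dots,j_d$, fix such an $a$, and condition on all $r_{a'}$ with $a'\ne a$. The $2^d$ possible values of the second sum are at least $\eta\Delta_\ell2^{-d-1}$ apart. If this spacing exceeds $2M$, at most one of them lies in $[-M,M]$. ∎

*Proof of Theorem 6.3.* **The spiking network.** Define
$$h(y,c)=\tfrac12\bigl(y+\min\{y,c\}\bigr)=\tfrac14\bigl(3y+c-|y-c|\bigr).$$
This is the solution $\tau$ of $\tau-y+\sigma(\tau-c)=0$.

Up to a common constant shift, layer $\ell<L$ will fire at the times $y_i^\ell$, and at the times $h(y_i^\ell,k\Delta_{\ell+1})$ for the last $d$ coordinates $i$ and $1\le k<p$. Layer $L$ will fire at $y^L$ and $h(y^L,0)$. We specify the neurons through Lemma 3.1, on the support of $\mu$.

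In layer $1$, take $x_i$ as a linear input of weight $1$. Take both $\pm(z_a-k\Delta_1)$ as rectified inputs of weight $\gamma_{k,i}$. Since $\sigma(\tau-b)+\sigma(\tau+b)=\tau+|b|$ for $|\tau|\le|b|$, and $|z_a-k\Delta_1|\ge\Delta_1/4\ge B_1$, the left side of (2) equals $Z_i(\tau-y_i^1)$ for $|\tau|\le B_1$. So the solution is $y_i^1$.

Adding a constant $c\ge0$ as a rectified input of weight $Z_i$ changes the solution to $h(y_i^1,c)$. This is valid because $|h(y_i^1,c)|\le B_1$.

In layer $\ell\ge2$, take the linear inputs $x_i$ with weight $1$ and $h(z_a,k\Delta_\ell)$ with weights $4\gamma_{k,i}$. By (12), the left side of (2) is $Z_i(\tau-y_i^\ell)$. A constant rectified input of weight $Z_i$ again produces $h(y_i^\ell,c)$.

Constant spike times are obtained by passing one sufficiently early constant spike through the layers and feeding it to single-input neurons with suitable thresholds. The decoder removes the shift and returns
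$$\Phi=3y^L-4h(y^L,0)=|y^L|.$$
The width is $O(dp)$ and the weight budget is $O(dp^2)$.

**ReLU competitors.** Reveal $z^1,\dots,z^L$ in this order. Suppose that, given $z^1,\dots,z^{\ell-1}$, the preactivations of hidden layer $\ell$ agree with affine functions of $y^{\ell-1}$ on its support. This holds for $\ell=1$.

These affine functions are independent of $z^\ell$, so Lemma 6.2 applies to each. Except with probability $2^{1-d}$ per neuron, all have constant sign once $z^\ell$ is revealed. The outputs of layer $\ell$ are then affine in $y^\ell$, and the induction continues.

With probability at least $1-2^{1-d}N$, the network $g$ is therefore affine in $y^L$ given $z^1,\dots,z^L$. Since $|y^L|$ and $y^L$ are uncorrelated, its conditional squared error is at least $\operatorname{Var}|y^L|=1/4$.

**Spiking competitors.** Apply Lemma 6.2 to the pairwise differences of the spike times in layer $0$. After $z^1$ is revealed, these times are affine in $y^1$ and have a fixed order.

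Suppose the times in layer $\ell-1$ are affine in $y^\ell$ and have a fixed order. Causal sets are prefixes of this order. By (1), each time in layer $\ell$ is the minimum of at most $m$ affine candidates. Apply Lemma 6.2 to the at most $m^4$ differences between candidates of the whole layer. After $z^{\ell+1}$ is revealed, the times in layer $\ell$ are affine in $y^{\ell+1}$ and have a fixed order.

Thus layer $L-1$ is affine in $y^L$, except with probability $2^{1-d}Lm^4$. We conclude as before. ∎

### 6.4 Interpretation

Theorems 6.1 and 6.3 show that, at every depth, SNNs approximate everything that ReLU networks of comparable width compute, and are sometimes exponentially smaller. Theorem 6.2 applies to the network of Theorem 6.3 and matches it exactly on the support of $\mu$. For polynomial weight budgets, the worst-case number of hidden ReLU layers needed at polynomial size is therefore precisely $L+1$.

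The weight budget cannot be dropped. The neuron of Theorem 4.2(i) has $K=2^d-1$. Matching it on a finite set takes $K^{\Omega(1)}$ ReLUs at every fixed depth.

As in [11], the inputs in Theorem 6.3 have exponentially large range. Cramer's rule gives $\log(1/\eta)=\operatorname{poly}(d,L)$, so they can be taken to be integers with polynomially many bits. Separations at polynomial range and large constant depth face the circuit-complexity barriers described in [19].

## 7 Conclusion

The advantage of excitatory TTFS networks over ReLU networks depends on the precision of their weights. With small integer weights it is exactly one layer, however deep the network, and giving up that layer can cost exponential size. With arbitrary weights, a single neuron can be out of reach of exact computation by polynomial-size ReLU networks of any fixed depth, and by polynomial-size input-convex networks of any depth.

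**Future work.** For ReLU networks with real weights of both signs and unrestricted depth, our lower bound is only nearly quadratic. A superpolynomial bound for the neuron with weights $2^{i-1}$ would answer the question, recorded in [15], of whether some efficiently computable CPWL function has no small network. We also do not know whether Theorem 6.2 holds in the uniform norm. Finally, Lemma 6.1 relies on monotone potentials, so inhibitory synapses might save more than one layer.
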